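# Provable Lipschitz Thresholds for Consistency Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistency model trained in isolation targets the flow map of the empirical score. The statistical theory of Dou, Chen, Wang and Yang assumes that this map is $R$-Lipschitz and treats $R$ as a constant. We show that $R$ is governed by the longest edge $L_n$ of the convex hull of the training set. For log-concave data on a smooth, positively curved convex body and stopping noise $\sigma$, we prove $\log R=(1+o(1))L_n^2/(8\sigma^2)+O(1)$. For every bounded density in dimension $d\ge2$, a bounded $R$ requires $\sigma\gtrsim(\log n/n)^{1/(d+1)}$, far above the sample spacing $n^{-1/d}$. We also locate a sharp phase transition for the one-step sampler. Finally, we construct a different generator with exactly the same output law whose Lipschitz constant stays bounded down to $n^{-1/d}$, up to logarithms.

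## 1 Introduction

Diffusion models generate a sample by integrating a differential equation from noise to data. Consistency models [SDCS23] replace this integration by one evaluation of a learned flow map, called the consistency function. Their guarantees usually assume that this function is Lipschitz [SDCS23, LCF23, DCWY24].

Dou, Chen, Wang and Yang [DCWY24] identify training in isolation, that is, without a pretrained score, with following the probability flow of the *empirical* distribution. Their Assumption 4.3 asks the solver of this flow to be $R$-Lipschitz from every starting time. Their error bound contains the term $Rn^{-1/d}$, and they obtain the rate $n^{-1/d}$ by stopping at time $n^{-2/d}$ and regarding $R$ as fixed. However, the smallest admissible $R$ is determined by the sample and the stopping time. This raises the following question:

> *How large is the Lipschitz constant of the empirical consistency function, and how early must one stop to keep it bounded?*

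One might expect the constant to stay bounded until the noise reaches the spacing $n^{-1/d}$ between samples. It diverges much sooner. Our contributions are as follows.

- For every dataset, an edge of length $L$ of the convex hull forces a stretch of order $\sigma e^{L^2/8\sigma^2}$ (Lemma 3.1). Every bounded density produces long edges (Theorem 4.1). With the parameters of [DCWY24], this gives $R\ge\exp(n^{2/(d(d+1))})$.
- For log-concave data on a smooth convex body, we prove a matching upper bound, including the constant in the exponent (Theorem 4.2). The one-step sampler has a sharp transition at a slightly smaller, explicit noise level (Theorem 4.3).
- A Wasserstein training objective only constrains the output law. Among all maps with the correct output law, the threshold is $n^{-1/d}$ up to logarithms (Theorem 4.4).

### 1.1 Related Work

**Lipschitz Theory of Flow Maps.** The probability flow is the heat flow transport of Kim and Milman [KM12]. The closest result to ours is by Mikulincer and Shenfeld [MS23]. For a mixture of standard Gaussians whose centers have diameter $D$, they prove the bound $e^{D^2/8}$ and show that two symmetric centers attain it. Diameter bounds also underlie the recent analysis of distillation in [GLSZ26]. For a sample of diameter of order one, such bounds diverge whenever $\sigma\to0$. We find the two-point example inside every hull edge, and for smooth convex supports we replace $D$ by the vanishing quantity $L_n$ in the upper bound.

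Lipschitz bounds for perturbations of log-concave targets appear in [Nee22, BP24, Sté26], and the last step of our construction in Appendix D follows their method. Lower bounds for generators of separated modes are given in [SBDD22]. Regularity along typical trajectories is studied in [GJ26].

**Extremes of Random Polytopes.** The scale $(\log n/n)^{1/(d+1)}$ and the method of empty caps are classical for uniform samples in smooth bodies. See [Bár89] for the Hausdorff distance and [AFMM15] for Delaunay edges; extremal facets for samples on a sphere are treated in [LRSW25]. We claim no novelty for this scale in smooth bodies. We prove the two statements we need: a lower bound for arbitrary bounded densities, and a uniform occupancy bound with the sharp constant.

**Notation.** The dimension $d\ge2$ is fixed. The sample $X_1,\dots,X_n$ is i.i.d. from $\mu$, its empirical measure is $\mu_n$, and $\delta=\log n/n$. We write $\gamma$ for the standard Gaussian measure and its density, and $\omega_k$ for the volume of the unit ball in $\mathbb R^k$. Constants $c,C>0$ may depend on $d$ and $\mu$ and change between lines. "With high probability" (w.h.p.) means with probability tending to one.

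## 2 Diffusion Model Preliminary

The variance preserving process has marginals $m(t)X+v(t)Z$, where $Z\sim\gamma$, $m(t)=\exp(-\frac12\int_0^t\beta)$ and $v^2=1-m^2$. Take $X\sim\mu_n$ and call the resulting density $\hat p_t$. The empirical probability flow is
$$\dot x=-\tfrac{\beta(t)}2\big(x+\nabla\log\hat p_t(x)\big).$$
Set $s=m/v$ and $y=x/v$. By Tweedie's formula, the equation becomes
$$\frac{dy}{ds}=\int w\,\hat\nu_{s,y}(dw),\qquad \hat\nu_{s,y}(dw)\propto e^{-|y-sw|^2/2}\mu_n(dw).\tag{2.1}$$
Its flow $\Phi_{s,S}$ sends the law of $sX+Z$ to that of $SX+Z$.

Let $\hat\Sigma(s,y)$ be the covariance of the posterior $\hat\nu_{s,y}$. Along a trajectory $(y_u)$, the Jacobian solves $J'=u\hat\Sigma(u,y_u)J$. Hence, as in [KM12, MS23],
$$\|\nabla\Phi_{s,S}(y_s)\|\le\exp\int_s^S u\,\|\hat\Sigma(u,y_u)\|\,du.\tag{2.2}$$

Stopping at time $\varepsilon$ corresponds to $S=1/\sigma$, where $\sigma=v(\varepsilon)/m(\varepsilon)$. We assume $\sigma\le1$, so that $\sigma^2\asymp\int_0^\varepsilon\beta$. The empirical consistency function is
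$$f_s(x)=(1+S^2)^{-1/2}\,\Phi_{s,S}\big(\sqrt{1+s^2}\,x\big),\qquad 0\le s\le S.$$
We study
$$R_n(\sigma)=\sup_{0\le s\le S}\operatorname{Lip}f_s,\qquad G_n(\sigma)=\operatorname{Lip}f_0 .$$
The first is the best constant in the assumption of [DCWY24], for the exact flow with infinite horizon. The second is the constant of the one-step sampler started from pure noise.

## 3 Hull Edges Stretch the Consistency Function

Two data points form a *hull edge* if a supporting hyperplane of the dataset contains them and no other data point. For samples from a density, these are almost surely the edges of the convex hull. Let $L_n$ be the length of the longest hull edge and $D_n$ the diameter of the dataset.

**Lemma 3.1.** *For any dataset of distinct points with a hull edge, and any $0\le s\le S$,*
$$e^{L_n^2(S^2-s^2)/8}\le\operatorname{Lip}\Phi_{s,S}\le e^{D_n^2(S^2-s^2)/8}.$$

*Proof.* See Appendix A. The upper bound is that of [MS23]. ∎

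Taking $s=\sqrt\eta\,S$ with $\eta\in(0,1)$, and then $s=0$, gives
$$R_n(\sigma)\ge\sqrt\eta\,e^{(1-\eta)L_n^2/8\sigma^2},\qquad G_n(\sigma)\ge\frac{\sigma}{\sqrt2}\,e^{L_n^2/8\sigma^2}.\tag{3.1}$$
The lemma is an identity whenever a farthest pair is a hull edge, for example when the data are affinely independent.

## 4 Lipschitz Thresholds of Consistency Models

**Arbitrary Densities.** The first result needs no condition on the support, tails or smoothness of the density.

**Theorem 4.1 (Main Theorem 1: Obstruction).** *Let $\mu$ have a bounded density. For every $\tau>0$ there is $c_\tau>0$ such that, for large $n$, with probability at least $1-\tau$,*
$$L_n\ge c_\tau\Big(\frac{\log n}{n}\Big)^{1/(d+1)}.$$
*Consequently $R_n(\sigma_n)\to\infty$ in probability whenever $n\sigma_n^{d+1}/\log n\to0$.*

The assumption in [DCWY24] is formally imposed on the Euler solver. Discretization does not remove the obstruction.

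**Corollary 4.1.** *Let $\mu$ have bounded density and bounded support. Let $\beta(t)\asymp1/\log n$ and $\varepsilon=n^{-2/d}$, and use the grid $t_j=\varepsilon+j\Delta$ with $\Delta\le\varepsilon^3$. W.h.p., the empirical Euler solver from the last grid time in $[\varepsilon,2\varepsilon]$ down to $\varepsilon$ has Lipschitz constant at least $\exp(n^{2/(d(d+1))})$.*

Both statements are proved in Appendix B.

**Remark 4.1.** The corollary covers the parameters of [DCWY24, Remark 4.5]. For such data, the term $Rn^{-1/d}$ in their Theorem 4.2 therefore diverges. This shows that the rate $n^{-1/d}$ does not follow from that theorem with those parameters. It does not show that the rate is unattainable.

**Smooth Convex Supports.** The threshold in Theorem 4.1 is attained under the following conditions.

**Assumption 4.1 (Log-concavity).** $\mu$ is supported on a convex body $K$. Its density $p$ is log-concave, continuous and strictly positive on $K$.

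**Assumption 4.2 (Curvature).** $\partial K$ is $C^2$, with principal curvatures $0<k_1\le\dots\le k_{d-1}$.

Define
$$\theta=\min_{\partial K}\frac{p\,k_1^{(d+1)/2}}{\sqrt{k_1\cdots k_{d-1}}},\qquad \ell=\ell_n=2\left(\frac{(d-1)\log n}{\omega_{d-1}\,\theta\,n}\right)^{1/(d+1)}.$$
For uniform data on the unit disc, $\ell_n=(4\pi\log n/n)^{1/3}$.

**Theorem 4.2 (Main Theorem 2: All Starting Times).** *Under Assumptions 4.1 and 4.2, $L_n/\ell_n\to1$ in probability. For every $\eta\in(0,1)$ there is $C_\eta$ such that w.h.p., for all $\sigma\in(0,1]$,*
$$C_\eta^{-1}\exp\Big(\frac{(1-\eta)\ell_n^2}{8\sigma^2}\Big)\le R_n(\sigma)\le C_\eta\exp\Big(\frac{(1+\eta)\ell_n^2}{8\sigma^2}\Big).$$
*In particular, $R_n(\sigma_n)$ is bounded in probability if and only if $\liminf n\sigma_n^{d+1}/\log n>0$.*

The one-step sampler contracts before it meets a long edge, which delays its transition. Put
$$\sigma_c=\ell_n\sqrt{\frac{d+1}{8\log n}} .$$

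**Theorem 4.3 (Main Theorem 3: One Step).** *Under Assumptions 4.1 and 4.2, fix $\alpha>0$.*

1. *If $\alpha<1$, then w.h.p. $G_n(\sigma)\le C_\alpha$ for all $\sigma\in[\sigma_c/\sqrt\alpha,1]$.*
2. *If $\alpha\ge1$, then $\log G_n(\sigma_c/\sqrt\alpha)/\log n\to(\alpha-1)/(d+1)$ in probability.*

**Arbitrary Generators.** With a single step from pure noise, the Wasserstein isolation loss of [DCWY24] vanishes for every map with the same output law as $f_0$. Up to the factor $(1+\sigma^2)^{-1/2}$, this law is $\mu_n\star\mathcal N(0,\sigma^2I)$. For $r\in(0,\infty]$, define
$$\Lambda_n(\sigma,r)=\inf\big\{\operatorname{Lip}(F|_{B(0,r)}):\ F_\sharp\gamma=\mu_n\star\mathcal N(0,\sigma^2I)\big\}.$$

**Theorem 4.4 (Main Theorem 4: Best Generator).** *Under Assumption 4.1 alone:*

1. *W.h.p., $\Lambda_n(\sigma,\infty)\le C$ for all $\sigma\le1$ with $n\sigma^d\ge\log^3n$.*
2. *If $n\sigma_n^d/\log n\to0$, then $\Lambda_n(\sigma_n,r)\to\infty$ in probability for every fixed $r$.*

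The proof is in Appendix D.

**Remark 4.2.** Under both assumptions, take $\sigma=n^{-b}$ with $\frac1{d+1}<b<\frac1d$. The probability flow has Lipschitz constant $\exp(n^{2b-2/(d+1)+o(1)})$, while another map with the same output law has constant $O(1)$. In this range the large derivatives occur only at very unlikely inputs; see the end of Section 5. At the stopping time of [DCWY24], part 2 applies, so every exact generator has a diverging constant even on the unit ball of inputs.

## 5 Proof Sketch for the Sharp Thresholds

This section derives Theorems 4.2 and 4.3 from four lemmas, which are proved in full in Appendix C. Both assumptions are in force.

### 5.1 Technical Overview

By (2.2), we must bound the posterior covariance at every point of space. The posterior concentrates on a *lens*, the intersection of $K$ with a ball. If the lens contains many samples, the covariance is close to its population value, which log-concavity controls. Far from $K$ the lens may contain no samples. We then use the fact that every lens of diameter slightly above $\ell$ contains a fixed fraction of its expected number of samples. This confines the posterior to a set of diameter about $\ell$.

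### 5.2 Covariance of Well-Sampled Posteriors

Given $s>0$ and $y$, let $x=y/s$, let $\pi$ be the projection of $x$ onto $K$, and let $h=|x-\pi|$. Put
$$g(w)=\tfrac{s^2}2\big(|w-x|^2-h^2\big),\quad A_u=K\cap\{g\le u\},\quad V(u)=\mu(A_u),\quad a=\frac1{s\sqrt{1+h}} .$$
Then $\hat\nu_{s,y}\propto e^{-g}\mu_n$.

**Lemma 5.1.** *For $w\in K$, $u>0$ and $\lambda\ge1$,*
$$|w-\pi|^2\le Ca^2g(w),\qquad V(\lambda u)\le C\lambda^dV(u).\tag{5.1}$$
*With $b=\min(1,a)$ and the convention $1/0=\infty$,*
$$V(1)\ge c\,b^d\min\{1,\,b(1+h)/h\}\ge c\,b^{d+1}.\tag{5.2}$$
*If $r\ge1$ and $sh\le r$, then*
$$V(1)\ge c\,(s+r)^{-d}r^{-1}.\tag{5.3}$$

**Lemma 5.2.** *There is $c_0>0$ such that w.h.p., for all $(s,y)$ with $\zeta:=\sqrt{\delta/V(1)}\le c_0$,*
$$s^2\|\hat\Sigma(s,y)\|\le1+C\zeta.$$

### 5.3 Covariance of Arbitrary Posteriors

**Lemma 5.3.** *Fix $\eta\in(0,1)$. W.h.p., $L_n\ge(1-\eta)\ell$, and every lens $A$ with $\operatorname{diam}A\ge(1+\eta)\ell$ satisfies*
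$$\mu(A)\ge c\delta,\qquad\mu_n(A)\ge c_\eta\,\mu(A).$$

**Lemma 5.4.** *Fix $\eta\in(0,1)$. W.h.p., for all $s>0$ and $y\in\mathbb R^d$,*
$$\|\hat\Sigma(s,y)\|\le(1+\eta)\ell^2/4+C_\eta a^2 .$$

### 5.4 Proof of Main Theorem 2

The lower bound follows from (3.1) and Lemma 5.3. For the upper bound, fix a small $c_1>0$ and split the integral in (2.2) into three ranges.

For $u\le1$, we have $\|\hat\Sigma\|\le C$ because $K$ is bounded.

For $1\le u\le c_1/\ell$, we claim that
$$u^2\|\hat\Sigma(u,y)\|\le1+C(u\ell)^{(d+1)/4}.$$
If $a^2\ge\ell/u$, then (5.2) and $\delta\asymp\ell^{d+1}$ give $\zeta\le C(u\ell)^{(d+1)/4}\le c_0$, so Lemma 5.2 applies. Otherwise Lemma 5.4, with $\eta=1/2$, gives $u^2\|\hat\Sigma\|\le C(u^2\ell^2+u\ell)\le1$. The error term in the claim has bounded integral against $du/u$ on this range.

For $u\ge c_1/\ell$, Lemma 5.4 gives $u\|\hat\Sigma\|\le(1+\eta)u\ell^2/4+C_\eta/u$.

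Together these bounds yield
$$\operatorname{Lip}\Phi_{s,S}\le\frac{CS}{\max(1,s)}\,(1+S\ell/c_1)^{C_\eta}\,e^{(1+\eta)\ell^2S^2/8}.$$
The normalization of $f_s$ cancels $S/\max(1,s)$ up to a constant. The polynomial factor is at most $C'_\eta e^{\eta\ell^2S^2/8}$. Renaming $\eta$ proves the upper bound.

Finally, compare this bound with (3.1) and let $\sigma\to0$ for a fixed sample. We get $(1-\eta)L_n^2\le(1+\eta)\ell^2$ w.h.p., so $L_n/\ell\to1$. ∎

### 5.5 Proof of Main Theorem 3

Note that $\sigma_c=n^{-1/(d+1)+o(1)}$ and $e^{\ell^2/8\sigma_c^2}=n^{1/(d+1)}$. The lower bound in part 2 therefore follows from (3.1) and $L_n/\ell\to1$.

For the upper bounds, let $1\le S\le\sqrt\alpha/\sigma_c$, so that $S\le C_\alpha n^{1/(d+1)}\sqrt{\log n}$. Put $r=n^{1/(d+1)}(\log n)^{-d-3}$.

Along the trajectory from $y_0=z$, let $\varrho(u)=\operatorname{dist}(y_u,uK)$, which equals $uh$ for $u>0$. This function is nonincreasing, because $y_{u'}\in y_u+(u'-u)K$ for $u'\ge u$ and $K$ is convex. Let $s_1$ be the first time in $[1,S]$ at which $\varrho\le r$, and let $s_1=S$ if there is none.

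Before $s_1$ we have $a^2\le1/(u(u+r))$. Lemma 5.4 gives
$$\int_1^{s_1}u\|\hat\Sigma\|\,du\le(1+\eta)\ell^2s_1^2/8+C_\eta\log(1+s_1/r).$$
After $s_1$, (5.3) gives $\zeta^2\le C\delta(S+r)^dr=o(\log^{-2}n)$. By Lemma 5.2, the integral over $[s_1,S]$ is at most $\log(S/s_1)+o(1)$. Hence
$$\|\nabla f_0(z)\|\le\frac C{s_1}\,(1+s_1/r)^{C_\eta}\,e^{(1+\eta)\ell^2s_1^2/8}.$$
If $s_1\le r$, the right side is bounded, since $r\ell\to0$. If $s_1>r$, it is at most $n^{((1+\eta)\alpha-1)/(d+1)+o(1)}$. Both bounds are uniform in $z$ and $S$. Taking $\eta$ small finishes the proof. ∎

For any $r\ge1$, a trajectory with $|z|\le r$ has $\varrho\le r$ throughout. The same argument thus shows that w.h.p. $f_0$ is $C$-Lipschitz on $B(0,r)$ whenever $(\sigma^{-1}+r)^dr\le n/\log^3n$.

## 6 Conclusion

The global regularity of the empirical consistency function is limited by the convex hull of the data. Under Assumptions 4.1 and 4.2, the longest hull edge determines the exponent exactly. Other generators with the same output law remain regular at polynomially smaller noise. Our asymptotic results concern fixed dimension, and Theorem 4.4 leaves open the range in which $n\sigma^d$ lies between $\log n$ and $\log^3n$.

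## A Proofs in Section 3

A random variable with range at most $D$ has variance at most $D^2/4$. Together with (2.2), this proves the upper bound of Lemma 3.1.

Let $x_\pm$ be a hull edge of length $L$, with midpoint $\bar x$. Let $e$ be the outer normal of its supporting hyperplane. There is $c_*>0$ with $\langle e,X_i-\bar x\rangle\le-c_*$ for all other data points.

Write $y_u=re+\tilde y_u$ and start from $\tilde y_s=s\bar x$. The drift is bounded, so $\tilde y_u$ stays in a bounded set independent of $r$. The posterior weights are proportional to
$$e^{ur\langle e,X_i-\bar x\rangle}\,e^{-|\tilde y_u-uX_i|^2/2}.$$
Thus the posterior mean and covariance differ from those of the dataset $\{x_-,x_+\}$ by $O(e^{-c_*ur})$. This error has integral $O(1/r)$ over $[s,S]$. By Grönwall's inequality, the trajectory and its Jacobian converge to their two-point versions as $r\to\infty$.

The two-point trajectory is $\tilde y_u=u\bar x$. Along it, both weights equal $1/2$ and the covariance is $\frac14(x_+-x_-)(x_+-x_-)^\top$. Its Jacobian therefore has norm $e^{L^2(S^2-s^2)/8}$. ∎

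## B Proofs for Arbitrary Densities

### B.1 Proof of Theorem 4.1

We use two facts about a polytope $P$ and a closed half-space $H$ that meets it.

- **(P1)** If all edges have length at most $\lambda$, every point of $P\cap H$ is within $\lambda$ of the convex hull of the vertices of $P$ in $H$. Indeed, each vertex of $P\cap H$ lies on an edge of $P$ with an endpoint in $H$.
- **(P2)** The vertices in $H$ induce a connected subgraph. Indeed, each has a monotone edge path to the face that is extreme in the direction of $H$.

It follows that if $H$ contains exactly two points of a dataset in general position, the longest hull edge is at least their distance. Use (P2) if both points are vertices, and (P1) otherwise.

Let $\tau\in(0,1)$. Generate the sample by drawing $N=\lceil(1+\tau)n\rceil$ points and keeping a uniformly random subset of size $n$. Let $P$ be the hull of all $N$ points. Put
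$$q=n/N,\qquad\lambda=c_\tau\delta^{1/(d+1)},\qquad k=\Big\lceil\frac{\log n}{2(d+1)\log(3/\tau)}\Big\rceil .$$

**Step 1: small convex sets contain few points.** Fix $C_1$. Suppose a convex set of volume at most $C_1\lambda^{d+1}$ contains $k$ of the points. Choose $d+1$ of these that span a simplex of maximal volume. The other $k'=k-d-1$ have barycentric coordinates in $[-1,1]$. They therefore lie in a set of volume at most $C\lambda^{d+1}$ determined by the simplex. Since the density is bounded, this has probability at most
$$N^{d+1}\frac{(CN\lambda^{d+1})^{k'}}{k'!}\le N^{d+1}\big(C'c_\tau^{d+1}\log(3/\tau)\big)^{k'}.$$
This tends to zero when $c_\tau$ is small.

**Step 2: short edges give many small caps.** W.h.p., $P$ contains a fixed ball of radius $r_0=r_0(\mu)$. Suppose all edges of $P$ have length at most $\lambda$. Its proper faces are almost surely simplices, so they have diameter at most $\lambda$.

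Inflate the ball about its center until it touches $\partial P$. Over the tangent hyperplane at the contact point, $\partial P$ is locally the graph of a convex function $\varphi$ with $0\le\varphi(w)\le|w|^2/r_0$ for $|w|\le r_0$.

For $0\le j\le J=\lfloor r_0/(22\lambda)\rfloor$, let $\xi_j$ be the graph point over $11\lambda je_1$, and choose a supporting hyperplane at $\xi_j$. Their slopes in direction $e_1$ are nondecreasing and lie in $[0,2]$. For at least half of the indices $j<J$, the next slope is larger by at most $4/J\le C\lambda$. For such $j$, the point $\xi_{j+1}$ is within $C\lambda^2$ of the $j$th hyperplane and at distance at least $11\lambda$ from $\xi_j$.

Move that hyperplane inward until it cuts off a cap of diameter exactly $5\lambda$. This is possible by continuity, and the cap has height at most $C\lambda^2$. We obtain at least $c/\lambda$ disjoint caps of volume at most $C_1\lambda^{d+1}$, with $C_1$ independent of $c_\tau$. By Step 1, cap $j$ contains $n_j<k$ points. By (P1), two of them are at distance at least $3\lambda$.

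**Step 3: thinning.** Condition on the $N$ points, on the high probability events above. If $P$ has an edge longer than $\lambda$, both endpoints are kept with probability $q^2-o(1)\ge1-2\tau-o(1)$. They then remain a hull edge.

Otherwise, let $E_j$ be the event that exactly the two designated points of cap $j$ are kept. Since $k^2=o(n)$, uniformly in $i\ne j$,
$$\mathbb P(E_j)=(1+o(1))q^2(1-q)^{n_j-2},\qquad\mathbb P(E_i\cap E_j)=(1+o(1))\mathbb P(E_i)\mathbb P(E_j).$$
Moreover,
$$\sum_j\mathbb P(E_j)\ge c\lambda^{-1}(\tau/3)^k=n^{1/(2(d+1))-o(1)}\to\infty.$$
By Chebyshev's inequality, some $E_j$ occurs w.h.p., and then $L_n\ge3\lambda$.

Thus $\mathbb P(L_n\ge\lambda)\ge1-2\tau-o(1)$. Renaming $\tau$ and applying (3.1) proves the theorem. ∎

### B.2 Proof of Corollary 4.1

Write $m_j,v_j,\beta_j$ for the values at $t_j\le2\varepsilon$, and $L=L_n$. Then $m_j\asymp1$ and $v_j^2\asymp\sigma^2\asymp\varepsilon/\log n$. Theorem 4.1 gives $L^2/\sigma^2\ge n^{2/(d(d+1))}\log n$ w.h.p. One Euler step is
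$$x\mapsto x+\frac{\beta_j\Delta}{2v_j^2}\big(m_j\mathbb E[X\mid x_{t_j}=x]-m_j^2x\big).$$

Add $re$ to the initial point, as in Appendix A. Each step multiplies this term by a positive factor, and the remainder stays bounded. As $r\to\infty$, the Jacobian converges to that of the scheme for $\{x_-,x_+\}$.

In that scheme, put $w_j=\langle x_{t_j}-m_j\bar x,\,x_+-x_-\rangle/L$ and $\rho_j=2v_j^2/(m_jL)$. Then
$$w_{j-1}=w_j+\frac{\beta_j\Delta}{2v_j^2}\Big(\frac{m_jL}2\tanh\frac{w_j}{\rho_j}-m_j^2w_j\Big)+O(\beta_j\Delta),$$
where the last term does not depend on $w_j$.

Since $L^2/\sigma^2\to\infty$ and $L\le C$, the increment points outward at $w_j=\pm\rho_j$. Also $\rho_{j-1}\le\rho_j$. So the image of $[-\rho_j,\rho_j]$ covers $[-\rho_{j-1},\rho_{j-1}]$, and some orbit satisfies $|w_j|\le\rho_j$ for all $j$.

Along this orbit, each of the $\lfloor\varepsilon/\Delta\rfloor$ steps has derivative at least $1+c\beta_j\Delta L^2/\sigma^4$. The added term is $o(1)$ because $\Delta\le\varepsilon^3$. The product of the derivatives is therefore at least $e^{c'L^2/\sigma^2}$. ∎

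## C Proofs in Section 5

### C.1 Some Useful Lemmas

We use three standard results.

**Relative deviations** ([BBL05, Theorem 5.1], with Sauer's lemma). For a fixed class of sets of finite VC dimension, w.h.p. every member $A$ satisfies
$$|\mu_n(A)-\mu(A)|\le C\big(\sqrt{\delta\mu(A)}+\delta\big).\tag{C.1}$$
We apply this to balls and to their intersections with half-spaces.

**Brascamp–Lieb inequality** [BL76, Theorem 5.1]. Suppose a probability density is $e^{-s^2|w|^2/2}$ times a log-concave function. Then the centered absolute moments of order at least one of each linear functional are at most those under $\mathcal N(0,s^{-2}I)$.

**Blaschke's rolling theorem.** Under Assumption 4.2, there are two fixed radii with the following property. At each boundary point, $K$ contains the tangent ball of the smaller radius and is contained in the tangent ball of the larger radius.

### C.2 Proof of Lemma 5.1

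For $h>0$, let $z(w)=\langle\pi-w,x-\pi\rangle/h$ be the depth below the tangent plane at $\pi$. Then
$$g(w)=s^2\big(hz(w)+|w-\pi|^2/2\big).$$
The first term is absent when $h=0$. The outer tangent ball gives $z(w)\ge c|w-\pi|^2$ on $K$, which proves the first part of (5.1). Since $g$ is convex and $g(\pi)=0$, we have $\pi+(A_{\lambda u}-\pi)/\lambda\subset A_u$. This proves the second part, as $p$ is bounded above and below.

For (5.2) with $h>0$, let $t=\min\{b,b^2(1+h)/h\}\in[b^2,b]$. Consider the cylinder around the inner normal with radius $c'b$ and depths in $[ct,2ct]$. For small $c$ and then small $c'$, it lies in the inner tangent ball. It also lies in $\{g\le1\}$, because $s^{-2}\ge b^2(1+h)$. Its volume is of order $b^{d-1}t$. If $h=0$, use $A_1\supset K\cap B(\pi,b)$, which has volume at least $cb^d$.

If $sh\le r$, then $b\ge1/(s+r)$ and $b(1+h)/h\ge1/r$. This gives (5.3). ∎

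### C.3 Proof of Lemma 5.2

Let $\nu\propto e^{-g}\mu$, with mean $\bar w$ and normalizer $Z=\mu(e^{-g})\ge e^{-1}V(1)$. By (5.1), $\nu(g)\le C$ and $|\bar w-\pi|\le C/s$.

For a unit vector $\xi$, put $\psi(w)=\langle\xi,w-\bar w\rangle^2$. Then $\psi\le C(1+u)/s^2$ on $A_u$, and $\nu(\psi)\le s^{-2}$ by Brascamp–Lieb.

By (C.1) and (5.1), the masses that $\mu_n$ and $\mu$ give to $A_u$, or to its intersection with a half-space, differ by at most $C\zeta(1+u)^dV(1)$. Each superlevel set of $\psi$ is a union of two disjoint half-spaces. Integrating over these levels and using $e^{-g}=\int_0^\infty e^{-u}1_{A_u}du$ on $K$ gives
$$|(\mu_n-\mu)(e^{-g})|\le C\zeta Z,\qquad|(\mu_n-\mu)(\psi e^{-g})|\le C\zeta Z/s^2 .$$
For small $c_0$, it follows that $\xi^\top\hat\Sigma\xi\le\hat\nu_{s,y}(\psi)\le(1+C\zeta)/s^2$. ∎

### C.4 Proof of Lemma 5.3

Put $\kappa=(d-1)/(d+1)$. By (C.1), there is $M\ge1$ such that $\mu_n(A)\ge\mu(A)/2$ for every lens with $\mu(A)\ge M\delta$. It remains to consider lenses with $\mu(A)<M\delta$ and $\operatorname{diam}A\ge(1+\eta)\ell$.

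**Step 1: the mass of a lens.** Write $A=A_1$ for suitable $(s,y)$. By (5.1), $a\ge c\ell$. Since $\delta\asymp\ell^{d+1}$, (5.2) then forces $a\asymp\ell$ and $h\ge c$ for large $n$. Thus $t:=1/(s^2h)\asymp\ell^2$.

Use principal tangent coordinates $w'$ and depth $z$ at $\pi$. After dividing $w'$ by $\ell$ and $z$ by $\ell^2$, the lens differs by $o(1)$, in volume and in Hausdorff distance, from
$$\Big\{\tfrac12\sum_ik_iw_i^2\le z\le t-\frac{|w'|^2}{2h}\Big\}.$$
The error is uniform, because $\partial K$ is compact and $C^2$, and the omitted term $z^2/2h$ is $O(\ell^4)$. With $k_i'=k_i+1/h$, integration gives
$$\operatorname{diam}A\sim2\sqrt{2t/k_1'},\qquad\mu(A)\sim\frac{p(\pi)\,\omega_{d-1}(2t)^{(d+1)/2}}{(d+1)\sqrt{k_1'\cdots k_{d-1}'}}.\tag{C.2}$$
The function $k_1'\prod_i(k_1'/k_i')^{1/2}$ is nondecreasing in $1/h$. Eliminating $t$ and using the definition of $\ell$, we obtain for large $n$
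$$\mu(A)\ge(1-o(1))\,\kappa\delta\,(\operatorname{diam}A/\ell)^{d+1}\ge(1+2\eta)\kappa\delta .$$

**Step 2: uniform occupancy.** Take an $\ell$-net of $\partial K$ with $O(\ell^{1-d})=O(n^\kappa)$ points. Each lens above is within $C\ell$ of a net point and within $C\ell^2$ of $\partial K$. It therefore lies in a fixed box at that net point, with $d-1$ sides of length $C\ell$ and one of length $C\ell^2$.

Divide each box into a grid of $N_0^d$ congruent cells. The boundary of a convex subset meets at most $CN_0^{d-1}$ cells. For a large $N_0=N_0(\eta)$, the union $A'$ of the cells contained in $A$ therefore has $\mu(A')\ge(1+\eta)\kappa\delta$.

There are at most $C_\eta n^\kappa$ possible sets $A'$. For small $\epsilon_0=\epsilon_0(\eta)$, Chernoff's bound gives
$$\mathbb P\big(\mu_n(A')\le\epsilon_0\mu(A')\big)\le e^{-n\mu(A')(1-\epsilon_0+\epsilon_0\log\epsilon_0)}\le n^{-(1+\eta/2)\kappa}.$$
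A union bound shows that w.h.p. $\mu_n(A)\ge\epsilon_0\kappa\delta\ge c_\eta\mu(A)$ for all these lenses.

**Step 3: a long edge.** Choose an open patch of $\partial K$ on which the expression defining $\theta$ is at most $(1+\eta)\theta$. At points of this patch, take caps of height $t=k_1(1-\eta)^2\ell^2/8$. The computation (C.2), with $1/h=0$, shows that each has mass at most $(1-\eta)\kappa\delta$ for large $n$. We can choose $c_\eta\ell^{1-d}$ disjoint caps $Q_j$ of this kind.

In the coordinates $\tilde w_i=w_i\sqrt{k_i/2t}$ and $\tilde z=z/t$, each cap converges to $\{|\tilde w|^2\le\tilde z\le1\}$. Let $U_j^\pm$ be balls of small fixed radius around $(\pm(1-\eta)e_1,1-\eta)$ in these coordinates. Let $E_j$ be the event that $Q_j$ contains exactly two samples, one in each ball.

On $E_j$, take the hyperplane $\tilde z=b_0+b_1\tilde w_1$ through the two samples. If the balls are small enough, it stays below $\tilde z=1$ over $|\tilde w|\le2$. By convexity, the part of $K$ that it cuts off lies in $Q_j$. The two samples thus form a hull edge, of length at least $(1-3\eta)\ell$.

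Since $n\mu(U_j^\pm)\to\infty$, for large $n$ we have
$$\mathbb P(E_j)=n(n-1)\mu(U_j^+)\mu(U_j^-)(1-\mu(Q_j))^{n-2}\ge n^{-(1-\eta)\kappa}.$$
Hence $\sum_j\mathbb P(E_j)\to\infty$. The same multinomial formula gives $\mathbb P(E_i\cap E_j)\le(1+o(1))\mathbb P(E_i)\mathbb P(E_j)$ for $i\neq j$. By Chebyshev's inequality, some $E_j$ occurs w.h.p. Renaming $\eta$ finishes the proof. ∎

### C.5 Proof of Lemma 5.4

The diameter of $A_u$ grows continuously from zero to $\operatorname{diam}K$. Choose $u_*$ with $\operatorname{diam}A_{u_*}=(1+\eta)\ell$. Lemma 5.3 and (C.1) give $c_\eta V(u)\le\mu_n(A_u)\le CV(u)$ for $u\ge u_*$. By (5.1), for integers $j\ge1$,
$$\hat\nu_{s,y}(j<g-u_*\le j+1)\le e^{1-j}\,\frac{\mu_n(A_{u_*+j+1})}{\mu_n(A_{u_*+1})}\le C_\eta e^{-j}(j+1)^d.$$
Thus $\hat\nu_{s,y}((g-u_*)_+)\le C_\eta$.

Retract $w\in K$ to $w^*=\pi+\min\{1,u_*/g(w)\}(w-\pi)$. By convexity, $w^*\in A_{u_*}$. By (5.1),
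$$|w-w^*|^2\le Ca^2(g(w)-u_*)_+.$$
In every direction, $w^*$ has standard deviation at most $(1+\eta)\ell/2$. The triangle inequality in $L^2$ gives
$$\|\hat\Sigma\|^{1/2}\le(1+\eta)\ell/2+C_\eta a.$$
Square, apply Young's inequality, and rename $\eta$. ∎

## D Proof for Arbitrary Generators

Let $p_\sigma$ and $\hat p_\sigma$ now denote the densities of $\mu\star\mathcal N(0,\sigma^2I)$ and $\mu_n\star\mathcal N(0,\sigma^2I)$.

### D.1 Proof of Theorem 4.4, Part 1

We replace the tails of $\hat p_\sigma$ by those of $p_\sigma$, transport the Gaussian to the resulting density, and restore the tails by moving mass along rays.

If $\sigma$ exceeds a fixed constant, Lemma 3.1 suffices, so assume that $\sigma$ is small. Work on the event (C.1), and put $\zeta=\sqrt{\delta/\sigma^d}\le1/\log n$. Translate so that $B(0,r_0)\subset K\subset B(0,r_1)$. Write $\rho=|x|$ and $h(x)=\operatorname{dist}(x,K)$. Outside $K$, we have $r_0/r_1\le\partial_\rho h\le1$.

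**Step 1: density estimates.** Under both $\mu$ and $\mu_n$, balls of radius $\sigma$ centered in $K$ have mass at least $c\sigma^d$. All balls of radius $r\ge\sigma$ have mass at most $Cr^d$. Writing the Gaussian kernel as a mixture of indicators of balls and applying (C.1) gives
$$|\hat p_\sigma-p_\sigma|\le C\zeta e^{-h^2/4\sigma^2},\qquad|\nabla\hat p_\sigma|+|\nabla p_\sigma|\le C/\sigma,\qquad ce^{-(h+\sigma)^2/2\sigma^2}\le p_\sigma\le C.\tag{D.1}$$

Define $g$ as in Section 5.2, with $s=1/\sigma$. On $K$, the set $\{g\le1+h/\sigma\}$ contains $B(\pi,\sigma)$, and $\{g\le u\}$ lies in $B(\pi,\sigma\sqrt{2u})$. Both posteriors therefore give $\{j<g\le j+1\}$ mass at most $Ce^{h/\sigma-j}(j+1)^{d/2}$.

It follows that the posterior mean of $g$ is at most $C(1+h/\sigma)$. Hence both posterior means $\bar w$ satisfy $|\bar w-\pi|\le C\sqrt{\sigma(\sigma+h)}$. Since the score equals $(\bar w-x)/\sigma^2$, there is a constant $A\ge1$ such that
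$$-\partial_\rho\log Q\ge ch/\sigma^2,\qquad|\nabla\log Q|\le Ch/\sigma^2\qquad\text{on }\{h\ge A\sigma\},\tag{D.2}$$
for $Q=p_\sigma$ and $Q=\hat p_\sigma$.

**Step 2: tails along rays.** For $x\ne0$, define
$$U(x)=|x|^d\int_1^\infty p_\sigma(\lambda x)\lambda^{d-1}d\lambda,$$
and define $\hat U$ in the same way from $\hat p_\sigma$. Then $-\partial_\rho U=\rho^{d-1}p_\sigma$, and
$$\nabla\log U(x)=d\,\frac{x}{|x|^2}+\mathbb E\big[\lambda(\nabla\log p_\sigma)(\lambda x)\big],$$
where $\lambda\ge1$ has density proportional to the integrand.

If $h(x)\ge A\sigma$, (D.2) shows that this density has logarithmic derivative at most $-c|x|/\sigma$. So $(\lambda-1)|x|$ is stochastically dominated by an exponential variable of mean $C\sigma$. Also $h(x)\le h(\lambda x)\le h(x)+(\lambda-1)|x|$. Thus (D.2) holds for $U$, and likewise for $\hat U$.

On the shell $A\sigma\le h\le2A\sigma$, (D.1) and (D.2) now give
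$$U\asymp\hat U\asymp\sigma,\qquad|\nabla U|+|\nabla\hat U|\le C,\qquad|\hat U-U|\le C\zeta\sigma.$$

**Step 3: replacing and restoring the tails.** Choose a smooth cutoff $\chi\in[0,1]$ equal to one on $\{h\le A\sigma\}$ and zero on $\{h\ge2A\sigma\}$, with $j$th derivatives $O(\sigma^{-j})$ for $j=1,2$. Put $W=\chi\hat U+(1-\chi)U$ and
$$q=-\rho^{1-d}\partial_\rho W=p_\sigma+\chi(\hat p_\sigma-p_\sigma)-\rho^{1-d}(\partial_\rho\chi)(\hat U-U).$$
The preceding estimates show that $q=\Gamma p_\sigma$, where
$$|\Gamma-1|\le C\zeta,\qquad|\nabla\Gamma|\le C/\sigma.\tag{D.3}$$
They also show that $W$ satisfies (D.2). Since $W=\hat U$ near the origin, $q$ is a probability density with the same mass on each ray as $\hat p_\sigma$.

Define $\Psi(x)=\lambda(x)x$, with $\lambda(x)>0$, by $\hat U(\Psi(x))=W(x)$. This map sends $q$ to $\hat p_\sigma$ and is the identity on $\{h\le A\sigma\}$. Outside that set, integrating (D.2) along the ray gives
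$$h(\Psi(x))^2-(A\sigma)^2\asymp h(x)^2-(A\sigma)^2.$$
Hence $h(\Psi(x))\asymp h(x)$ and $\lambda\asymp1$. Differentiating the defining equation gives
$$\langle\nabla\log\hat U(\Psi(x)),x\rangle\,\nabla\lambda=\nabla\log W(x)-\lambda\nabla\log\hat U(\Psi(x)).$$
By (D.2), $|x||\nabla\lambda|\le C$. So $\Psi$ is $C$-Lipschitz.

**Step 4: transporting the Gaussian to $q$.** Run (2.1) with $q$ in place of $\mu_n$. Its posterior at $(u,y)$ is $\Gamma\nu/\nu(\Gamma)$, where $\nu$ is the posterior for the prior $p_\sigma$.

The measure $\nu$ is a mixture of Gaussians with covariance at most $\sigma^2I$, whose centers have diameter at most $\operatorname{diam}K$. So the posterior covariance for $q$ is bounded by $C$.

The density $p_\sigma$ is log-concave. By Brascamp–Lieb, $\nu$ has covariance at most $u^{-2}I$ and third absolute central moment at most $Cu^{-3}$. Let $\psi$ be the square of a unit linear functional centered under $\nu$. By (D.3),
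$$\frac{\nu(\Gamma\psi)}{\nu(\Gamma)}=\nu(\psi)+\frac{\nu\big((\Gamma-\nu(\Gamma))\psi\big)}{\nu(\Gamma)}\le\frac{1+C\min\{\zeta,1/(u\sigma)\}}{u^2}.$$
The error is integrable:
$$\int_1^\infty\min\{\zeta,1/(u\sigma)\}\,\frac{du}u\le\zeta\log(1/\sigma)+1\le C.$$

By (2.2), the maps $\Phi_{0,u}/u$ are $C$-Lipschitz for $u\ge1$. They send $\gamma$ to $q\star\mathcal N(0,u^{-2}I)$. As in [Nee22], tightness and the Arzelà–Ascoli theorem give a $C$-Lipschitz limit sending $\gamma$ to $q$. Composing it with $\Psi$ proves part 1. ∎

### D.2 Proof of Theorem 4.4, Part 2

It suffices to take $r<\infty$. Any fixed ball $B$ contains at least $c_B/\delta$ disjoint balls of radius $\rho_n=c\delta^{1/d}$, each of mass at most $\delta/2$. Each is empty with probability at least $(1-o(1))n^{-1/2}$, and these events are pairwise negatively correlated. So one of them is empty w.h.p. At its center $x$, (C.1) gives
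$$\hat p_{\sigma_n}(x)\le C\int_{\rho_n/\sigma_n}^\infty u^{d+1}e^{-u^2/2}du\longrightarrow0.$$

Every subsequence therefore has a further subsequence along which, almost surely, $\hat p_{\sigma_n}$ converges weakly to $\mu$ and $\inf_B\hat p_{\sigma_n}\to0$ for all balls $B$ with rational center and radius. Fix such an outcome. Suppose that infinitely many of these densities have generators $F_n$ that are $R$-Lipschitz on $B(0,r)$, for a fixed $R$.

By tightness and Arzelà–Ascoli, we may assume $F_n\to F$ uniformly on that ball. Then $F_\sharp(\gamma|_{B(0,r)})\le\mu$. By the area formula, the set on which $\nabla F$ is singular has a Lebesgue-null image. As $\mu$ has a density, this set is itself null. So $F$ has an invertible derivative at some interior point $z_0$.

On a small sphere around $z_0$, the maps $F_n$ are uniformly close to the affine approximation of $F$ for large $n$. By Brouwer degree, the images $F_n(B(0,r))$ then contain one fixed ball.

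However, $F_n$ maps $B(z,\rho)$ into $B(F_n(z),R\rho)$ for $|z|<r$ and small $\rho$. Comparing masses and letting $\rho\to0$ gives
$$\hat p_{\sigma_n}(F_n(z))\ge R^{-d}\gamma(z).$$
So the densities are bounded below on a fixed ball, a contradiction. Hence $\Lambda_n(\sigma_n,r)\to\infty$ almost surely along the further subsequence, which proves convergence in probability. ∎
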